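\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Fact}{Fact}
\newenvironment{Prf}[1][Proof]{\par\medskip\noindent{\sc #1}: }{\hfill Q.E.D.\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Approximability of Budget-Constrained Multicampaign Assignment
for Every Nonincreasing Response Suppression Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multicampaign assignment, the preferences of a customer who receives $h$
recommendations are multiplied by a response rate $r(h)$. We ask what fraction of
the optimum a polynomial-time algorithm must lose when every campaign may reach at
least $B$ customers and has no minimum quota. For every fixed nonincreasing $r$,
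we determine this loss up to a factor that depends only on $r$, assuming
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. Either the problem is a weighted matching
problem, or the loss is $\Theta(\sqrt{H_r(B)}/B)$ for an explicit quantity
$H_r(B)$. For example, it is $\Theta(1/B)$ for a Gaussian response of fixed width
at least $8$ and $\Theta(B^{-3/4})$ for $r(h)=1/(h+1)$. Every exponent between
$1/2$ and $1$ occurs. For the power law $r(h)=h^{-\alpha}$, $0<\alpha<1$, we also
find the leading constant. As $B\to\infty$, the loss is
$(\kappa+o(1))/\sqrt{2\pi B}$, where $\kappa=1-\alpha$ for $\alpha\le1/2$ and
$\kappa=\frac12\sqrt{(1-\alpha)/\alpha}$ for $\alpha\ge1/2$. All these bounds are
attained by rounding the Lagrangian relaxation or a slight modification of it.\\
{\bf Keywords}: Multicampaign assignment, response suppression, approximation
algorithms, hardness of approximation, discrepancy.
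\end{abstract}

\section{Introduction}
A firm that runs many personalized campaigns has to share the attention of its
customers among them, since every additional recommendation makes a customer less
responsive to the others. The {\em multicampaign assignment problem} (MCAP) of Kim
and Moon \cite{KM06} models this effect by a response suppression function $r$.
It has been approached by dynamic programming \cite{KM06}, Lagrange multipliers
\cite{KYM08}, and particle swarms \cite{DC08}. Kim and Yoon \cite{KY09} proved it
NP-hard in order to justify the use of heuristics. Their reduction, however, gives
the customers individual indicator functions, which need not be nonincreasing. It
does not tell us whether a given realistic $r$ is hard, or how close to the optimum
a heuristic can come when campaigns are large.

General methods give some guarantees. Suppose that $r$ is nonincreasing and that
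each campaign is limited only by a budget of at least $B$ recommendations.
Rounding a linear program independently for each customer gives the ratio $1-1/e$
\cite{Fei09}, and the correlation gap of uniform matroids \cite{Yan11} gives
$1-1/\sqrt{2\pi B}$. A loss of this size is unavoidable for maximum multi-coverage
\cite{BFGG,BFF}. If customers receive a bounded number of recommendations,
Beck--Fiala rounding \cite{BF81} reduces the loss to $O(1/B)$. These results give
no lower bound for MCAP, and they do not describe how the loss depends on the shape
of $r$.

In this paper, we determine the order of the optimal loss in this
budget-constrained setting for every nonincreasing $r$, with no regularity
assumption (Theorem~\ref{thm:all}). The answer is governed by the elasticity of the
total response $h\,r(h)$. The rates $1/B$ and $1/\sqrt B$ turn out to be the two
ends of a continuum. When $r$ tends to zero, the total response is concave, and its
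elasticity does not tend to zero, we determine the leading constant as well
(Theorem~\ref{thm:sharp}). For power laws, the formula for this constant changes at
the exponent $1/2$. Our guarantees do not depend on the number of campaigns, and
they hold against the Lagrangian upper bound. Hence they also bound the duality gap
of the Lagrangian approach.

Section~\ref{sec:pre} recalls the problem and the known results that we use.
Section~\ref{sec:main} defines the elasticity and states the theorems. The
algorithms are in Section~\ref{sec:alg}, the matching hardness results are in
Section~\ref{sec:hard}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Multicampaign Assignment}
There are $n$ customers and $k$ campaigns. A {\em response suppression function} is
here a nonincreasing function $r:\{1,2,\ldots\}\to[0,1]$ with $r(1)>0$.

\smallskip\noindent
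{\bf Input}: Preferences $p_{ij}\ge0$ of customer $i$ for campaign $j$. The campaign
weights of \cite{KY09} are absorbed into the preferences.

\noindent
{\bf Constraints}: Campaign $j$ is recommended to at most $b^j$ customers.

\noindent
{\bf Output}: A set $S_i$ of campaigns, called a {\em bundle}, for each customer $i$.

\noindent
{\bf Objective}: Maximize the fitness $F=\sum_i v_i(S_i)$, where
$v_i(S)=r(|S|)\sum_{j\in S}p_{ij}$ and $v_i(\emptyset)=0$.

\smallskip
We write MCAP$(r,B)$ for the problem restricted to instances in which every $b^j$
is at least $B$. The model of \cite{KY09} also has a lower bound $b_j$ for each
campaign. We set $b_j=0$, except in Section~\ref{sec:quota}, where the results are
extended to $b_j\le n/B$. A randomized algorithm has {\em loss} $\varepsilon$ if its
output is always feasible and has expected fitness at least $1-\varepsilon$ times
the optimum.

We assume that $r$ is efficiently computable and treat arithmetic on its values as
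exact. Our reductions use finitely many real preferences, which depend on $r$ and
$B$ but not on the instance. Rounding them to rationals changes every fitness by a
factor arbitrarily close to one, so they may be scaled to integers.

\subsection{Lagrangian Bound}\label{sec:lp}
A {\em fractional assignment} is a vector $x\ge0$, indexed by pairs $(i,S)$, such
that $\sum_S x_{iS}=1$ for each $i$ and $\sum_i\sum_{S\ni j}x_{iS}\le b^j$ for each
$j$. Its value is $\sum x_{iS}v_i(S)$. By duality, the largest value is the
Lagrangian bound
\begin{equation}\label{eq:dual}
V^*=\min_{\lambda\ge0}\Big(\sum_j b^j\lambda_j
+\sum_i\max_S\big(v_i(S)-\lambda(S)\big)\Big),
\qquad \lambda(S)=\sum_{j\in S}\lambda_j .
\end{equation}
We call $\lambda_j$ a {\em price} and $v_i(S)-\lambda(S)$ a {\em surplus}. A bundle of
largest surplus is found by sorting the numbers $r(h)p_{ij}-\lambda_j$ for each size
$h$. Hence the ellipsoid method gives an optimal $x$ with polynomial support in
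polynomial time.

Every $v_i(S)$ is at most $V^*$. So, at a cost of at most $V^*/B$, we can make such
an $x$ {\em dyadic}: we round its entries down to multiples of $2^{-\ell}$, for a
polynomially bounded $\ell$, and put the remainder on empty bundles.

\subsection{Known Results}
The first result is the analysis by Harshaw, S\"avje, Spielman, and Zhang
\cite{HSSZ} of the Gram--Schmidt walk \cite{BDGL}.

\begin{Fact}\label{f:gsw}
Given vectors $y_1,\ldots,y_N$ of Euclidean norm at most $\rho$ and $0<\eta<1$, one
can sample $z\in\{-1,1\}^N$ in polynomial time so that the vector
$Y=\big(\sqrt{1-\eta}\,z,\ \sqrt\eta\,\rho^{-1}\sum_\omega z_\omega y_\omega\big)$
satisfies $\E\exp\langle\theta,Y\rangle\le\exp(\|\theta\|^2/2)$ for all $\theta$.
\end{Fact}
In particular, $\langle\theta,Y\rangle$ has mean zero, variance at most
$\|\theta\|^2$, and fourth moment $O(\|\theta\|^4)$.

\begin{Fact}[Petrank \cite{Pet94}]\label{f:3dm}
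There are constants $D$ and $\delta_0>0$ with the following property. Given a
3-dimensional matching instance with three parts of size $m$, in which each element
lies in at most $D$ triples, it is NP-hard to distinguish whether there is a perfect
matching or every matching has at most $(1-\delta_0)m$ triples.
\end{Fact}

A label cover instance is a simple biregular bipartite graph with sides $\mathcal V$
and $\mathcal W$, together with a map $\pi_{vw}:[R]\to[R']$ for each edge. A
labeling satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$.

\begin{Fact}[\cite{ALMSS,Raz98,Fei98}]\label{f:lc}
For every $\delta>0$, it is NP-hard to distinguish whether a label cover instance
has a labeling that satisfies all edges or every labeling satisfies at most a
$\delta$ fraction of them. Here $R$, $R'$, and the two degrees are constants
depending on $\delta$, and the degree on the side $\mathcal W$ is at least $1/\delta$.
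\end{Fact}

We write $y_+=\max\{y,0\}$. Since $(y-c)_+\le y^2/(4c)$ for $c>0$, every random
variable $N$ satisfies
\begin{equation}\label{eq:tail}
\E(N-\E N-c)_+\le \Var N/(4c).
\end{equation}

\section{Classification of Response Suppression Functions}\label{sec:main}
\subsection{Elasticity}
Let $\varphi(h)=h\,r(h)$ be the {\em total response}, with $\varphi(0)=0$. If
$|S|=h$ and $\varphi(h)>0$, a uniformly random $t$-element subset of $S$ has
expected value $v_i(S)\varphi(t)/\varphi(h)$. We call a size $h\ge1$ {\em useful} if
$\varphi(h)>\varphi(t)$ for all $t<h$. Every bundle can therefore be shrunk, without
losing value, to a bundle that is empty or has a useful size.

\begin{Def}
The {\em elasticity} of $r$ at a useful size $h$ is
\[
\beta(h)=\min_{0\le t<h}\frac{1-\varphi(t)/\varphi(h)}{1-t/h}\in(0,1].
\]
At other sizes, $\beta(h)=0$. The {\em critical size} for the budget $B$ is
\[
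H_r(B)=\sup_{h\ge1}\ \min\{h,\ B\beta(h)\}\in[1,B].
\]
The function $r$ is {\em flat} if $r(h)=r(1)$ for every useful size $h$.
\end{Def}
If $\varphi$ is concave, then it is nondecreasing and
$\beta(h)=h\,(1-\varphi(h-1)/\varphi(h))$.

\subsection{Main Results}
\begin{Thm}\label{thm:all}
Let $r$ be any nonincreasing response suppression function. If $r$ is flat, then
{\em MCAP}$(r,B)$ is solvable in polynomial time. Otherwise there is $c_r>0$ such
that, for every integer $B\ge1$,
\begin{itemize}
\item[(a)] a randomized polynomial-time algorithm for {\em MCAP}$(r,B)$ has loss
$9\sqrt{H_r(B)}/B$, and
\item[(b)] it is NP-hard to approximate {\em MCAP}$(r,B)$ within the factor
$1-c_r\sqrt{H_r(B)}/B$.
\end{itemize}
\end{Thm}

The flat case is immediate. The useful sizes then form a possibly infinite interval
starting at $1$, on which $r$ is constant. So the problem is a maximum-weight
degree-constrained bipartite matching. Table~\ref{tab:ex} evaluates the theorem for
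some other functions.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
$r(h)$ & $\beta(h)$ & $H_r(B)$ & optimal loss\\
\hline
not flat, finitely many useful sizes & $0$ for large $h$ & $1$ & $1/B$\\
$(1-2^{-h})/h$ & $h2^{-h}$ & $\log B$ & $\sqrt{\log B}/B$\\
$1/(h+1)$ & $1/h$ & $\sqrt B$ & $B^{-3/4}$\\
$(1-(h+1)^{-\gamma})/h$, \ $\gamma>0$ & $h^{-\gamma}$ & $B^{1/(1+\gamma)}$
 & $B^{-1+1/(2+2\gamma)}$\\
$\ln(1+h)/h$ & $1/\log h$ & $B/\log B$ & $1/\sqrt{B\log B}$\\
$h^{-\alpha}$, \ $0<\alpha<1$ & $1$ & $B$ & $1/\sqrt B$\\
\hline
\end{tabular}
\caption{Examples of Theorem~\ref{thm:all}. Entries are orders of magnitude for
large $h$ and $B$.}
\label{tab:ex}
\end{table}

For $0<\beta\le1$, define
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\max_{0\le\ell\le1}\frac{\sqrt\ell}{1-\ell+\ell/\beta}
=\begin{cases}
\frac12\sqrt{\beta/(1-\beta)} & \text{if }\beta\le1/2,\\
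\beta & \text{if }\beta\ge1/2.
\end{cases}
\end{equation}

\begin{Thm}\label{thm:sharp}
Suppose that $r(h)\to0$, that $\varphi$ is concave, and that
$\beta_\infty=\limsup_{h\to\infty}\beta(h)>0$. For every $\varepsilon>0$ and all
sufficiently large $B$,
\begin{itemize}
\item[(a)] a randomized polynomial-time algorithm for {\em MCAP}$(r,B)$ has loss
$(\kappa(\beta_\infty)+\varepsilon)/\sqrt{2\pi B}$, and
\item[(b)] it is NP-hard to approximate {\em MCAP}$(r,B)$ within the factor
$1-(\kappa(\beta_\infty)-\varepsilon)/\sqrt{2\pi B}$.
\end{itemize}
This applies to $r(h)=h^{-\alpha}$, $0<\alpha<1$, with $\beta_\infty=1-\alpha$.
\end{Thm}

In the hard instances, $\ell$ is the share of each budget that goes to customers
with large bundles. The rest goes to customers who care about a single campaign.
The maximum in \eqref{eq:kappa} is attained at $\ell=1$ for $\beta\ge1/2$, and at
$\ell=\beta/(1-\beta)$ otherwise.

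\section{Approximation Algorithms}\label{sec:alg}
Given a threshold $H\ge1$, we call a bundle {\em small} if its size is at most $H$,
and {\em large} otherwise. Small bundles can be rounded with an error of about
$\sqrt H$ per campaign. Large bundles cause larger errors, but their elasticity
limits what it costs to make room for these errors.

\subsection{Rounding and Cutting}
For a set $A$ of pairs $(i,S)$, let $x(A)=\sum_{(i,S)\in A}x_{iS}$. Let
$\mathcal S_j$ and $\mathcal L_j$ be the sets of pairs whose bundle contains $j$ and
is small or large, respectively. The next lemma combines Fact~\ref{f:gsw} with the
bit-by-bit rounding of \cite{LSV}. A related combination of discrepancy and variance
bounds appears in \cite{Ban19}.

\begin{Lem}\label{lem:round}
Let $x$ be a dyadic fractional assignment and $0<\eta\le1/2$. In polynomial time
one can choose a random bundle for each customer so that the indicator vector $X$
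satisfies $\E X=x$ and, for all sets $A$ and campaigns $j$,
\[
\Var X(A)\le\frac{x(A)}{1-\eta},\qquad
\E\big(X(A)-x(A)\big)^4=O\big(x(A)^2+x(A)\big),\qquad
\Var X(\mathcal S_j)\le\frac H\eta .
\]
\end{Lem}

\begin{Prf}
Suppose that the entries of the current vector $x^\ell$ are multiples of $2^{-\ell}$,
where $\ell\ge1$. Each customer has an even number of entries that are odd
multiples. Match them in twos. Let $\chi_S$ be the indicator vector of $S$ if $S$ is
small, and zero otherwise. To a match $\omega$ of $(i,S)$ with $(i,S')$ we attach
the vector $y_\omega=\chi_S-\chi_{S'}$, whose norm is at most $\sqrt{2H}$. Take
signs $z$ from Fact~\ref{f:gsw}, add $z_\omega2^{-\ell}$ to the first entry of
$\omega$, and subtract it from the second. This gives $x^{\ell-1}$. The vectors form
a martingale, which ends at the integral vector $X=x^0$.

The change of $x^\ell(\mathcal S_j)$ has conditional variance at most
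$4^{-\ell}\cdot2H/\eta$. Summing over $\ell$ gives the third bound.

Let $\nu_\ell$ be the number of matched entries in $A$. The change of $x^\ell(A)$
has conditional variance at most $4^{-\ell}\nu_\ell/(1-\eta)$. Now
$4^{-\ell}\nu_\ell$ is the sum of the squared changes of the entries in $A$, so
$\sum_\ell\E[4^{-\ell}\nu_\ell]=\sum_{(i,S)\in A}\Var X_{iS}\le x(A)$. This gives
the first bound.

Finally, $4^{-\ell}\nu_\ell\le2^{-\ell}x^\ell(A)$, and
$\E[x^\ell(A)^2]\le\E[X(A)^2]\le x(A)^2+2x(A)$. So the change of $x^\ell(A)$ has
fourth moment $O(4^{-\ell}(x(A)^2+x(A)))$. Minkowski's inequality gives the second
bound.
\end{Prf}

The rounded bundles may exceed the budgets. A {\em claim} on campaign $j$ is a pair
$(i,S)$ with $j\in S$. Its {\em mass} is $x_{iS}$, its {\em worth} is
$r(|S|)p_{ij}$, and it is {\em realized} if $X_{iS}=1$. Let $V_j$ be the sum of mass
times worth over the claims on $j$, so that $x$ has value $V=\sum_jV_j$. Let
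\[
O_j=\big(X(\mathcal S_j)+X(\mathcal L_j)-b^j\big)_+
\]
be the overflow. To {\em cut} $j$ is to cancel the $O_j$ realized claims of least
worth, by removing $j$ from their bundles. Let $C_j$ be their total worth. Since $r$
is nonincreasing, cutting all campaigns lowers the fitness by at most $\sum_jC_j$.

\begin{Lem}\label{lem:cut}
If $\E X=x$ and $\Var X(A)\le2x(A)$ for all $A$, then for every event $\mathcal E$,
\[
\E[C_j1_{\mathcal E}]\le\frac{V_j}{b^j}\big(2\,\E[O_j1_{\mathcal E}]+1\big).
\]
\end{Lem}

\begin{Prf}
Let $N(t)$ count the realized claims on $j$ of worth more than $t$. Then
$C_j=\int_0^\infty(N(t)-b^j)_+\,dt$ and $\int_0^\infty\E N(t)\,dt=V_j$. For
$t\le2V_j/b^j$ we bound the integrand by $O_j$. For larger $t$ we have
$\E N(t)\le b^j/2$, so \eqref{eq:tail} gives $\E(N(t)-b^j)_+\le\E N(t)/b^j$.
\end{Prf}

\subsection{Algorithm for an Arbitrary Function}
\begin{Prf}[Proof of Theorem~\ref{thm:all}(a)]
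Let $H=\max_{h\le k}\min\{h,B\beta(h)\}\le H_r(B)$ and $\gamma=H/B$. Every large
bundle $S$ has $\beta(|S|)\le\gamma$.

Suppose first that $\gamma\le1/2$, and let $\xi=1/\lceil\sqrt H\,\rceil$. We solve
the linear program of Section~\ref{sec:lp} with the stronger constraints
\begin{equation}\label{eq:tax}
x(\mathcal S_j)+(1+\xi)\,x(\mathcal L_j)\le b^j .
\end{equation}
In its dual, a large bundle pays $(1+\xi)\lambda(S)$, so sorting still solves the
separation problem. We claim that its optimum is at least $(1-2\gamma\xi)V^*$.

Let $\lambda$ be its optimal prices. Let $S$ maximize the ordinary surplus of
customer $i$ at these prices, and let $u_i=v_i(S)-\lambda(S)\ge0$. A random
$t$-element subset of $S$ cannot have a larger expected surplus. Applying this for
every $t$ gives $\lambda(S)\le\beta(|S|)v_i(S)$. If $S$ is large, it follows that
$\lambda(S)\le\gamma(u_i+\lambda(S))$, and so $\lambda(S)\le2\gamma u_i$. Whether $S$
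is large or small, the surplus of customer $i$ in the new dual is thus at least
$(1-2\gamma\xi)u_i$. The claim now follows from \eqref{eq:dual}.

Make the solution dyadic, apply Lemma~\ref{lem:round} with $\eta=1/2$, and cut all
campaigns. By \eqref{eq:tax} and \eqref{eq:tail},
\[
\E O_j\le\E\big|X(\mathcal S_j)-x(\mathcal S_j)\big|
+\E\big(X(\mathcal L_j)-(1+\xi)x(\mathcal L_j)\big)_+
\le\sqrt{2H}+\frac1{2\xi}\le\frac52\sqrt H .
\]

If $\gamma>1/2$, we do the same with $\xi=0$. Then $\E O_j\le\sqrt{2b^j}$, so
$\E O_j/b^j\le\sqrt{2/B}\le2\sqrt H/B$.

In both cases Lemma~\ref{lem:cut} gives $\E C_j\le6V_j\sqrt H/B$. The loss relative
to $V^*$ is at most $2\gamma\xi+1/B+6\sqrt H/B\le9\sqrt H/B$.
\end{Prf}

This proof treats each customer separately. It therefore applies to personalized
nonincreasing functions $r_i$ as well, with $\max_iH_{r_i}(B)$ in place of $H_r(B)$.

\subsection{Algorithm with the Optimal Constant}
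\begin{Prf}[Proof of Theorem~\ref{thm:sharp}(a)]
Fix a rational $\beta\in(\beta_\infty,1]$, or $\beta=1$ if $\beta_\infty=1$. Since
$\kappa$ is continuous, it suffices to obtain the loss
$(\kappa(\beta)+o(1))/\sqrt{2\pi B}$. Here and below, $o(\cdot)$ refers to
$B\to\infty$ and is uniform over instances. Set $H=B^{1/5}$ and $\eta=B^{-1/20}$.
When $B$ is large, $\beta(s)\le\beta$ for all $s>H/2$. Equivalently,
\begin{equation}\label{eq:step}
\frac{r(s-1)}{r(s)}\ge1+\frac{1-\beta}{s-1}\qquad(s>H/2).
\end{equation}

\noindent{\bf Margins.}
Take an optimal fractional assignment. As long as deleting a campaign from one of
its bundles increases the value of that bundle, delete it. Then make the result
dyadic, and call it $x$. Its value is $V\ge(1-1/B)V^*$.

The {\em margin} of a claim $(i,S)$ on $j$ is its worth if $S$ is small. If $S$ is
large, it is its worth minus $(1-\beta)v_i(S)/|S|$. The margins of a small bundle add
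up to $v_i(S)$, and those of a large bundle add up to $\beta v_i(S)$. All margins in
the support of $x$ are nonnegative. Indeed, by \eqref{eq:step}, deleting a campaign
of negative margin from a large bundle of size $h$ would multiply its value by more
than $(1-\frac{1-\beta}h)(1+\frac{1-\beta}{h-1})\ge1$.

\smallskip\noindent{\bf Rounding.}
Put each customer independently into one of $\lceil1/\eta\rceil$ groups, uniformly
at random. Apply Lemma~\ref{lem:round} independently in each group. The result $X$
has mean $x$ for every partition, so $\Var X(A)\le2x(A)$ still holds.

Fix $j$, and write $b=b^j$ and $L_j=x(\mathcal L_j)$. We claim that
\begin{equation}\label{eq:clt}
\E O_j\le\sqrt{L_j/(2\pi)}+o(\sqrt b).
\end{equation}
We have $\Var X(\mathcal S_j)=O(H/\eta^2)=o(b)$, so it suffices to bound $\E Y_+$
for $Y=X(\mathcal L_j)-L_j$. Given the partition, $Y$ is a sum of independent
centered variables $Y_g$, one for each group, with total variance at most
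$L_j/(1-\eta)$. Let $\mu_g$ be the part of $L_j$ that belongs to group $g$. Each
customer contributes at most $1$ to $L_j$, so $\E\sum_g\mu_g^2\le\eta b^2+b$.
Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality give
\[
\E\sum_g|Y_g|^3\le\Big(\E\sum_gY_g^2\Big)^{1/2}\Big(\E\sum_gY_g^4\Big)^{1/2}
=O(\eta^{1/2}b^{3/2}).
\]
Let $a=\eta^{1/6}\sqrt b$ and $f(y)=(y+\sqrt{y^2+a^2})/2$. Then
$y_+\le f(y)\le y_++a$ and $|f'''|=O(a^{-2})$. Given the partition, replace the $Y_g$
one at a time by centered Gaussians of the same variance. By Taylor's theorem, this
changes $\E f(Y)$ by $O(a^{-2}\,\E\sum_g|Y_g|^3)=O(a)$ in total. A centered Gaussian
of variance $\sigma^2$ has expected positive part $\sigma/\sqrt{2\pi}$. This proves
\eqref{eq:clt}.

\smallskip\noindent{\bf Removing the overflow.}
Call $j$ {\em tight} if its claims have total mass at least $(1-\eta)b$. For such
$j$, let $\tau_j$ be the least number for which the claims of margin at most
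$\tau_j$ have mass at least $\eta b$. We call these claims {\em cheap}. A campaign is
{\em regular} if it is tight, $O_j\le bB^{-2/5}$, and at least $\eta b/2$ of its
cheap claims are realized.

For each regular campaign, independently, we cancel a uniformly random set of $O_j$
realized cheap claims. Given $X$, each claim is canceled in this way with
probability at most $\zeta=2B^{-2/5}/\eta=2B^{-7/20}$. We cut all other campaigns.
The result is feasible.

Consider a realized large bundle $S$ of size $h$ and value $v>0$. Suppose that it
loses, in regular campaigns, $yh$ claims of total worth $y'v$, and, in other
campaigns, claims of total worth $y''v$. By \eqref{eq:step} and monotonicity, if it
remains nonempty, its response rate is multiplied by at least
$1+(1-\beta)\min\{y,1/2\}\ge1+(1-\beta)(y-y^2)$. Its final value is therefore at least
\[
v\,(1-y'-y'')\big(1+(1-\beta)(y-y^2)\big)
\ \ge\ v-v\big(y'-(1-\beta)y\big)-2vy''-v(y^2+yy').
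\]
The first subtracted term is the sum of the margins canceled in regular campaigns.
For the last one, independence between campaigns gives
$\E[y^2+yy'\mid X]\le2(\zeta^2+\zeta/H)=o(B^{-1/2})$. A small bundle loses at most
the worth of its canceled claims. Altogether,
\begin{equation}\label{eq:total}
\E F\ge V-\sum_{j\text{ tight}}\tau_j\,\E O_j
-2\sum_j\E[C_j1_{j\text{ not regular}}]-o(V/\sqrt B).
\end{equation}

By Chebyshev's inequality, a tight campaign fails to be regular with probability
$O(B^{-1/5})$. Since $\E O_j^2\le2b$, we get
$\E[O_j1_{j\text{ not regular}}]=o(\sqrt b)$. For a campaign that is not tight,
\eqref{eq:tail} gives $\E O_j\le1/(2\eta)=o(\sqrt b)$. By Lemma~\ref{lem:cut}, the
second sum in \eqref{eq:total} is $o(V/\sqrt B)$.

For a tight $j$, let $s_j$ and $l_j$ be the masses of its small and large claims of
margin at least $\tau_j$, and put $W_j=s_j+l_j/\beta$. Expressing the value of each
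bundle through its margins shows that $\sum_{j\text{ tight}}\tau_jW_j\le V$. The
choice of $\tau_j$ gives $W_j\ge s_j+l_j\ge(1-2\eta)b$ and $L_j\le l_j+\eta b$.
Moreover, \eqref{eq:kappa} gives $\sqrt{l_j(s_j+l_j)}\le\kappa(\beta)W_j$. Hence
\eqref{eq:clt} yields
\[
\E O_j\le\big(\kappa(\beta)+o(1)\big)W_j/\sqrt{2\pi b}.
\]
Since $b\ge B$, the first sum in \eqref{eq:total} is at most
$(\kappa(\beta)+o(1))V/\sqrt{2\pi B}$.
\end{Prf}

\subsection{Lower Bound Constraints}\label{sec:quota}
Suppose that campaign $j$ must also reach at least $b_j\le\min\{b^j,n\}$ customers,
and let $b_{\max}=\max_jb_j$. Run either algorithm without these constraints. Then
take the $b_{\max}$ customers of least value, and recommend each deficient campaign
to them until its lower bound is met. This loses at most a further fraction
$b_{\max}/n$ of the fitness. Thus, if $b_{\max}\le n/B$, Theorem~\ref{thm:all}(a)
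holds with $10$ in place of $9$, and Theorem~\ref{thm:sharp}(a) holds unchanged.

The hard instances below have $b^j=B$ for all $j$. After adding $B^2$ customers with
zero preferences, we may require $b_j=b^j=B\le n/B$ without changing the optimum. So
the hardness results hold in this setting too, even with exact quotas.

\section{Computational Complexity of Approximation}\label{sec:hard}
\subsection{Prices and Auxiliary Customers}
In our reductions, every campaign has budget $B$ and a price $\lambda_j\ge0$, which is
used only in the analysis. Since $r$ is nonincreasing, we may assume that nobody
receives a campaign for which they have zero preference. Let $u_i$ be the largest
surplus of customer $i$, and let $U=B\sum_j\lambda_j+\sum_iu_i$. If campaign $j$ has
$N_j$ recipients, then
\begin{equation}\label{eq:deficit}
U-F=\sum_j\lambda_j(B-N_j)+\sum_i\big(u_i-v_i(S_i)+\lambda(S_i)\big).
\end{equation}
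All terms are nonnegative. We call the $i$th term of the last sum the {\em regret}
of customer $i$.

Besides the {\em main} customers, there are {\em auxiliary} customers, each with a
positive preference for at most one campaign. They give us two kinds of campaigns.
\begin{itemize}
\item A {\em rigid} campaign with demand $d\le B$ and price $\lambda$ has $B-d$
auxiliary customers, who each obtain the value $2\lambda$ from it. Together with
them, it contributes $(2B-d)\lambda$ to $U$. If $n_j$ main and $a$ auxiliary
customers receive it, their contribution to \eqref{eq:deficit}, apart from the
regrets of the main customers, is
\begin{equation}\label{eq:rigid}
\lambda(B-n_j-a)+\lambda(B-d-a)\ge\lambda|n_j-d|.
\end{equation}
This can be made zero when $n_j=d$.
\item An {\em open} campaign with price $\lambda$ has $B$ auxiliary customers, who
each obtain the value $\lambda$ from it. At most $B$ main customers have a positive
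preference for it. It contributes $B\lambda$ to $U$. Whatever the main customers
receive, its budget can be filled with auxiliary customers at no regret.
\end{itemize}

\subsection{Hardness for an Arbitrary Function}
We first make a customer behave in an all-or-nothing way. Fix a useful size $h$ and
an integer $2\le g\le h$ with $r(g)<r(1)$. Put
\[
\lambda=\frac{\beta(h)r(h)}2,\qquad u=\varphi(h)-\lambda h,\qquad
\Gamma=\max_{1\le s<g}s\,(r(s)-r(g)),\qquad
\theta=\min\Big\{1,\frac{h-g+1}g\Big\}.
\]
These numbers are positive. A {\em switch} is a customer with $h$ {\em inner}
campaigns of preference $1$ and price $\lambda$, and $g-1$ {\em outer} campaigns of
preference $u/\Gamma$ and price $\lambda'=r(g)u/\Gamma$.

\begin{Lem}\label{lem:switch}
A bundle of a switch that has $t$ inner campaigns has surplus at most
$u-\theta\lambda\min\{t,h-t\}$. The surplus $u$ is attained by the set of all inner
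campaigns, and also by a set of outer campaigns.
\end{Lem}

\begin{Prf}
By the definition of $\beta(h)$, we have $\varphi(t)-\lambda t\le u-\lambda(h-t)$ for
$0\le t\le h$. Let $s$ be the size of the bundle; the case $s=0$ is trivial. If
$s\ge g$, the outer campaigns contribute at most zero, and the surplus is at most
$\varphi(t)-\lambda t$. If $1\le s<g$, the surplus equals
\[
\Big(1-\frac ts\Big)\frac{s\,(r(s)-r(g))\,u}\Gamma+\frac ts\big(\varphi(s)-\lambda s\big)
\le u-\frac ts\,\lambda(h-s)\le u-\theta\lambda t .
\]
The last assertion follows from the definitions of $u$ and $\Gamma$.
\end{Prf}

Take an instance from Fact~\ref{f:3dm}. For a family $\mathcal T$ of triples and an
element $a$, let $y_a$ be the number of triples of $\mathcal T$ that contain $a$,
minus one. Suppose that $z$ elements have $y_a\ne0$. Deleting the triples that
contain them leaves a matching of size at least $m-(D+1)z$. Hence, in a negative
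instance,
\begin{equation}\label{eq:wrong}
\text{every family $\mathcal T$ has }y_a\ne0\text{ for at least $\delta_1m$ elements},
\qquad\delta_1=\delta_0/(D+1).
\end{equation}
We amplify these errors by mixing the constraints. This follows an idea of Charikar,
Newman, and Nikolov \cite{CNN}, who used Hadamard matrices and the Euclidean norm.
We need the $\ell_1$ norm.

\begin{Lem}\label{lem:mix}
There are absolute constants $L_0$ and $c_1>0$ with the following property. For $L=1$
and for every $L\ge L_0$, there is a matrix $G\in\{0,1\}^{L\times L}$ such that
$\|Gy\|_1\ge c_1L^{3/2}$ for all $y\in\{-1,\ldots,D-1\}^L$ with at least
$\delta_1L/6$ nonzero entries.
\end{Lem}

\begin{Prf}
For $L=1$ take $G=(1)$. Otherwise choose $G$ uniformly at random and fix $y$. By the
Littlewood--Offord inequality of Erd\H os \cite{Erd45}, an entry of $Gy$ takes any
given value with probability at most $(\delta_1L/6)^{-1/2}$. For small $c_1$ and large
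$L_0$, its absolute value is thus less than $2c_1\sqrt L$ with probability at most
$p=(4D+4)^{-2}$. This happens for at least half of the rows with probability at most
$2^Lp^{L/2}=(2D+2)^{-L}$. There are only $(D+1)^L$ vectors $y$.
\end{Prf}

\begin{Lem}\label{lem:gap}
There is an absolute constant $c>0$ with the following property. For $g$ and $h$ as
above and every integer $1\le L\le\min\{h/3,B\}$, it is NP-hard to approximate
{\em MCAP}$(r,B)$ within the factor
\[
1-\frac{c\,\theta}{1+\varphi(g)/\Gamma}\cdot\frac{\sqrt L}{B+L/\beta(h)} .
\]
\end{Lem}

\begin{Prf}
The cases $1<L<L_0$ follow from the case $L=1$ by decreasing $c$. So we may take $G$
from Lemma~\ref{lem:mix}. By using disjoint copies of the matching instance, we
assume that $L$ divides $m$ and that $m\ge B$. Split each of the three parts into
blocks of $L$ elements, and identify the elements of each block with the columns
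of $G$.

Let $J=\lfloor h/(3L)\rfloor\ge h/(6L)$. For each block and each row of $G$, create
$J$ rigid campaigns of price $\lambda$, whose demand is the sum of that row. A triple
is {\em incident} to these campaigns if it has an element in the block and the row
has a $1$ in that element's column. Each triple is incident to at most $3LJ\le h$
campaigns.

The main customers are switches, one for each triple. The inner campaigns of a
switch are the incident ones, padded to exactly $h$ with open campaigns of price
$\lambda$. Its outer campaigns are open campaigns of price $\lambda'$. To supply
these, we split the switches into $O(m/B)$ groups of size at most $B$. Each group
shares $h$ open campaigns of the first kind and $g-1$ of the second.

There are $3mJ$ rigid campaigns. Also $g\lambda'\le\varphi(h)\varphi(g)/\Gamma$ and
$\varphi(h)=2\lambda h/\beta(h)\le12\lambda LJ/\beta(h)$. Hence
\begin{equation}\label{eq:U}
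U=O\big(mJB\lambda+m(h\lambda+g\lambda'+u)\big)
=O\Big(mJ\lambda\,\big(1+\varphi(g)/\Gamma\big)\big(B+L/\beta(h)\big)\Big).
\end{equation}

Suppose that there is a perfect matching. Give its switches all their inner
campaigns, and give the other switches their best outer bundles. Every rigid campaign
receives exactly its demand, so $F=U$ is attainable.

Now consider any assignment for a negative instance. Let $t_i$ be the number of inner
campaigns that switch $i$ receives, and let $\mathcal T$ consist of the triples with
$t_i>h/2$. For a rigid campaign $j$ with demand $d_j$, let $n_j'$ be the number of
incident triples in $\mathcal T$. Then $\sum_j|n_j-n_j'|\le\sum_i\min\{t_i,h-t_i\}$.
By \eqref{eq:deficit}, \eqref{eq:rigid}, and Lemma~\ref{lem:switch},
\[
U-F\ge\theta\lambda\sum_{j\text{ rigid}}|n_j'-d_j|
=\theta\lambda J\sum_{\text{blocks }K}\|Gy_K\|_1,
\]
where $y_K$ is the restriction of $y$ to $K$. By \eqref{eq:wrong}, at least
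$\delta_1m/(2L)$ of the $3m/L$ blocks have at least $\delta_1L/6$ nonzero entries.
Therefore $U-F=\Omega(\theta\lambda Jm\sqrt L)$. Comparing this with \eqref{eq:U}
proves the lemma.
\end{Prf}

\begin{Prf}[Proof of Theorem~\ref{thm:all}(b)]
Let $g$ be the least size with $r(g)<r(1)$. Since $r$ is not flat, some useful size
is at least $g$. The number $\varphi(g)/\Gamma$ depends only on $r$, and
$\theta\ge1/g$.

Suppose first that some useful size is at least $\max\{3,g\}$. Lemma~\ref{lem:gap},
with this size and $L=1$, gives a gap $\Omega_r(1/B)$. This suffices if
$H=H_r(B)\le2\max\{3,g\}$. Otherwise choose $h$ with $\min\{h,B\beta(h)\}\ge H/2$, and
let $L=\lfloor H/6\rfloor$. Then $h\ge g$, $1\le L\le h/3$, and $L/\beta(h)\le B$. So
Lemma~\ref{lem:gap} gives a gap $\Omega_r(\sqrt H/B)$.

In the remaining case, $g=2$ and the useful sizes are exactly $1$ and $2$. Thus
$H_r(B)\le2$, and we need a gap $\Omega_r(1/B)$. We may assume that all bundles have
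size at most two. We use switches with $h=2$. Here $\lambda'>0$, and by
Lemma~\ref{lem:switch} a switch has regret $\Omega_r(1)$ unless it receives exactly
its two inner campaigns or exactly its outer campaign.

Make each element of the matching instance a rigid campaign of demand $1$. Its price
is $\lambda$ in the first two parts and $\lambda'$ in the third. For each triple
$(a_1,a_2,a_3)$, create a rigid campaign $z$ of demand $1$ and price $\lambda'$, and
two switches. The first has inner campaigns $a_1,a_2$ and outer campaign $z$. The
second has all its preferences and prices multiplied by $\lambda'/\lambda$. Its inner
campaigns are $z,a_3$, and its outer campaign is a new open campaign. Then
$U=O_r(mB)$.

Given a perfect matching, the switches of its triples take their inner campaigns and
all other switches take their outer campaigns. This attains $F=U$. In an arbitrary
assignment, call a triple {\em faulty} if one of its switches has positive regret or
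if its campaign $z$ does not have exactly one main recipient. Each faulty triple
contributes $\Omega_r(1)$ to \eqref{eq:deficit}. Every other triple uses all or none
of $a_1,a_2,a_3$. Let $\mathcal T$ consist of those that use all three. An element with
$y_a\ne0$ either lies in a faulty triple or contributes $\Omega_r(1)$ by
\eqref{eq:rigid}. In a negative instance, \eqref{eq:wrong} therefore gives
$U-F=\Omega_r(m)$.
\end{Prf}

The explicit form of Lemma~\ref{lem:gap} also shows the effect of letting the
function vary with the customer, as proposed in \cite{DC08,KY09}.

\begin{Cor}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $r(h)=\exp(-h^2/\sigma^2)$ with
$\sigma\ge8$, the optimal loss for {\em MCAP}$(r,B)$ is
$\Theta(\sqrt{\min\{\sigma,B\}}/B)$, with absolute constants. If each customer may
have an arbitrary width $\sigma$, it is $\Theta(1/\sqrt B)$.
\end{Cor}

\begin{Prf}
No size above $\sigma$ is useful, so $H_r(B)\le\min\{\sigma,B\}$. For the lower bound,
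take $h=\lfloor\sigma/2\rfloor$, $g=\lfloor h/2\rfloor$, and
$L=\min\{\lfloor h/3\rfloor,B\}$. Since $\varphi$ is concave on $[0,h]$, we have
$\beta(h)\ge1-2h^2/\sigma^2\ge1/2$. Also $\theta=1$, and the choice
$s=\lfloor g/2\rfloor$ shows that $\Gamma=\Omega(\varphi(g))$. Now apply
Lemma~\ref{lem:gap}. For the last assertion, use $\sigma=8B$ and the personalized form
of Theorem~\ref{thm:all}(a).
\end{Prf}

\subsection{Hardness with the Optimal Constant}
The outer campaigns of a switch add fitness that is never in danger, which spoils the
constant. We now let each main customer choose among bundles of very different sizes,
all of which are contested. The underlying set system is of the kind introduced by
Feige \cite{Fei98} and adapted to multiple coverage in \cite{DMMS,BFF}.

\begin{Prf}[Proof of Theorem~\ref{thm:sharp}(b)]
Fix $0<\beta<\beta_\infty$. It suffices to obtain the gap
$(\kappa(\beta)-o(1))/\sqrt{2\pi B}$. Let $\ell>0$ attain the maximum in
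\eqref{eq:kappa}, and set
\[
L=\lceil\ell B\rceil,\qquad q=L^2,\qquad\Lambda=qL,\qquad\delta=1/(Lq^2\Lambda^2).
\]
Take a label cover instance from Fact~\ref{f:lc} with this $\delta$.

\smallskip\noindent{\bf The set system.}
A {\em star} is a tuple $(w,v_1,\ldots,v_q)$, where $w\in\mathcal W$ and the $v_i$ are
distinct neighbors of $w$. A {\em point} is a star together with a function $f$ from
$[R']$ to the $L$-element subsets of $[q]$. For $v\in\mathcal V$ and $a\in[R]$, let
$P(v,a)$ be the set of points for which $v=v_i$ and $i\in f(\pi_{vw}(a))$ for some
$i$. All these sets have the same size $s$, which is a constant. If $Z$ is the number
of points, double counting gives $|\mathcal V|s=LZ$. The sets selected by a labeling
that satisfies all edges cover every point exactly $L$ times.

\smallskip\noindent{\bf The scales.}
Infinitely many $h$ have $\beta(h)\ge\beta$, and for them
$\varphi(\lfloor h/2\rfloor)\le(1-\beta/2)\varphi(h)$. So the nondecreasing function
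$\varphi$ tends to infinity, while $r$ tends to zero. Let $\eta=1/(RB)$. We can choose
constants $s/\eta\le h_1<g_1<h_2<\cdots<g_{R-1}<h_R$ with
\[
\beta(h_t)\ge\beta,\qquad r(g_t)\le\eta\,r(h_t),\qquad
\varphi(g_t)\le\eta\,\varphi(h_{t+1}).
\]
Put $g_0=-1$, $g_R=\infty$, and $J_t=\lfloor h_t/s\rfloor$.

\smallskip\noindent{\bf The instance.}
For each scale $t\in[R]$ and each point, create $J_t$ rigid campaigns of demand $L$ and
price $\beta/(2sJ_t)$. There are $n_0=|\mathcal V|R$ main customers $i=(v,a)$. Let
$Q_{it}$ be the set of the $sJ_t$ campaigns of scale $t$ that belong to the points of
$P(v,a+t)$, where labels are added modulo $R$. Customer $i$ has preference
$1/\varphi(h_t)$ for the campaigns in $Q_{it}$, for every $t$. Then
\[
\lambda(Q_{it})=\frac\beta2,\qquad
\sum_j\lambda_j=\frac{RZ\beta}{2s}=\frac{n_0\beta}{2L}.
\]
Define
\[
U_0=n_0\Big(1-\frac\beta2\Big)+(2B-L)\sum_j\lambda_j
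=n_0\Big(1+\frac{\beta(B-L)}L\Big).
\]

Suppose that a labeling satisfies all edges. Give customer $(v,a)$ the bundle $Q_{it}$
for which $a+t$ is the label of $v$. At each scale, exactly one customer of each $v$ is
served, so every campaign has exactly $L$ main recipients. Each main customer obtains
$\varphi(sJ_t)/\varphi(h_t)\ge sJ_t/h_t\ge1-\eta$. Serving all auxiliary customers
gives $F\ge U_0-n_0\eta$.

\smallskip\noindent{\bf Negative instances.}
Consider any assignment. Customer $i$ is {\em active} at the scale $t=t(i)$ for which
$g_{t-1}<|S_i|\le g_t$. A scale $t'<t$ contributes at most
$r(|S_i|)/r(h_{t'})\le\eta$ to $v_i(S_i)$. A scale $t'>t$ contributes at most
$\varphi(|S_i|)/\varphi(h_{t'})\le\eta$. If $S_i$ contains a fraction $y$ of $Q_{it}$,
then scale $t$ contributes at most $\varphi(ysJ_t)/\varphi(h_t)\le1-\beta(1-y)$. Hence
\[
v_i(S_i)-\lambda(S_i)\le1-\frac\beta2+R\eta-\lambda\big(S_i\,\triangle\,Q_{i,t(i)}\big).
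\]
Let $n_j'$ be the number of main customers $i$ with $j\in Q_{i,t(i)}$. By
\eqref{eq:rigid} and the triangle inequality,
\begin{equation}\label{eq:no}
F\le U_0+n_0R\eta-\sum_j\lambda_j|n_j'-L|
=U_0+n_0R\eta-\frac{n_0\beta}{2L}\,\E|n'-L|,
\end{equation}
where $n'$ is the value of $n_j'$ at a uniformly random scale and point.

Let $A_{vt}$ be the list of labels $a+t$ for which $(v,a)$ is active at scale $t$. The
average size of these lists is $1$. Call a scale and a star {\em clean} if the $q$
lists $A_{v_it}$ have size at most $\Lambda$ and their images under the maps
$\pi_{v_iw}$ are pairwise disjoint. By Markov's inequality, the size condition fails
with probability at most $q/\Lambda=1/L$.

For the other condition, fix $t$. Let $p$ be the probability that two distinct random
neighbors of a random $w$ have lists of size at most $\Lambda$ with intersecting
images. Label each $v$ by a random member of its list, or arbitrarily if the list is
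empty. Label each $w$ by the image of the label of a random neighbor. This satisfies an
expected fraction at least $p/(2\Lambda^2)$ of the edges, so $p\le2\delta\Lambda^2$. By
a union bound over the pairs of positions, a random scale and star are clean with
probability at least $1-1/L-q^2\delta\Lambda^2=1-2/L$.

Fix a clean scale and star, and let $f$ be random. Each label of $[R']$ comes from at
most one position, and the values of $f$ are independent. So $n'$ is a sum of
independent Bernoulli variables of mean $L/q=1/L$ with positive integer weights. By
Jensen's inequality, replacing a variable of weight $d$ by $d$ independent copies of
weight one does not increase $\E|n'-L|$. It is therefore enough to consider a binomial
variable $N$ with success probability $1/L$. If $|\E N-L|\ge\sqrt L$, then
$\E|N-L|\ge\sqrt L$. Otherwise $\Var N=(1+o(1))L$. The mean distance of a Gaussian from
a point is smallest at its center, so the central limit theorem gives
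$\E|N-L|\ge(1-o(1))\sqrt{2L/\pi}$. Thus $\E|n'-L|\ge(1-o(1))\sqrt{2L/\pi}$ in
\eqref{eq:no}.

Finally, $U_0\ge n_0$ and $R\eta=1/B$. So the relative gap between positive and
negative instances is at least
\[
(1-o(1))\,\frac{\sqrt{L/(2\pi)}}{B-L+L/\beta}-O\Big(\frac1B\Big)
=\frac{\kappa(\beta)-o(1)}{\sqrt{2\pi B}} .
\]
For fixed $r$ and $B$, all parameters are constants, so the reduction takes polynomial
time.
\end{Prf}

\section{Concluding Remarks}\label{sec:con}
For every nonincreasing response suppression function, we determined how the optimal
loss of budget-constrained multicampaign assignment decreases with the budget, up to a
factor that depends on the function. For power laws and the other functions of
Theorem~\ref{thm:sharp}, we also found the leading constant. In these senses, no
polynomial-time heuristic has a better worst-case guarantee than the algorithms of
Section~\ref{sec:alg}, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

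Some cases are not settled here. We do not know the exact ratio for a power law at a
fixed small budget, or the leading constant when $r$ is not flat and has a positive
limit. Our classification also does not cover nonmonotone functions or unrestricted
lower bounds. A campaign that must reach all customers shifts $r(h)$ to $r(h+1)$, so a
classification with such lower bounds would have to treat all shifts of $r$ at once.

\begin{thebibliography}{99}
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems. {\em J. ACM}, 45, 1998.
\bibitem{Ban19} N.~Bansal. On a generalization of iterated and randomized rounding.
In {\em STOC}, 2019.
\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a
cure for the Banaszczyk blues. In {\em STOC}, 2018.
\bibitem{BFF} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for
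concave coverage problems. arXiv:2010.00970.
\bibitem{BFGG} S.~Barman, O.~Fawzi, S.~Ghoshal, and E.~G\"urp{\i}nar. Tight
approximation bounds for maximum multi-coverage. arXiv:1905.00640.
\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems.
{\em Discrete Appl. Math.}, 3, 1981.
\bibitem{CNN} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for
minimizing discrepancy. In {\em SODA}, 2011.
\bibitem{DC08} S.~Dehuri and S.-B.~Cho. A novel particle swarm optimization for
multiple campaigns assignment problem. In {\em CSTST}, 2008.
\bibitem{DMMS} S.~Dudycz, P.~Manurangsi, J.~Marcinkowski, and K.~Sornat. Tight
approximation for proportional approval voting. In {\em IJCAI}, 2020.
\bibitem{Erd45} P.~Erd\H os. On a lemma of Littlewood and Offord.
{\em Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover.
{\em J. ACM}, 45, 1998.
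\bibitem{Fei09} U.~Feige. On maximizing welfare when utility functions are
subadditive. {\em SIAM J. Comput.}, 39, 2009.
\bibitem{HSSZ} C.~Harshaw, F.~S\"avje, D.~A.~Spielman, and P.~Zhang. Balancing
covariates in randomized experiments with the Gram--Schmidt walk design.
{\em J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem{KM06} Y.-H.~Kim and B.-R.~Moon. Multicampaign assignment problem.
{\em IEEE Trans. Knowl. Data Eng.}, 18, 2006.
\bibitem{KY09} Y.-H.~Kim and Y.~Yoon. A note on mathematical modelling of practical
multicampaign assignment and its computational complexity. arXiv:0906.5475.
\bibitem{KYM08} Y.-H.~Kim, Y.~Yoon, and B.-R.~Moon. A Lagrangian approach for multiple
personalized campaigns. {\em IEEE Trans. Knowl. Data Eng.}, 20, 2008.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems
and matrices. {\em European J. Combin.}, 7, 1986.
\bibitem{Pet94} E.~Petrank. The hardness of approximation: gap location.
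{\em Comput. Complexity}, 4, 1994.
\bibitem{Raz98} R.~Raz. A parallel repetition theorem. {\em SIAM J. Comput.}, 27, 1998.
\bibitem{Yan11} Q.~Yan. Mechanism design via correlation gap. In {\em SODA}, 2011.
\end{thebibliography}

\end{document}
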